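# Changing the update order in lift-and-permute ADMM: a sharp dwell-time condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lift-and-permute scheme of the alternating direction method of multipliers (ADMM) updates three blocks and two multipliers in any of 120 fixed orders. We ask how often the order may be changed during a run. Suppose the $j$th order is kept for $\ell_j$ sweeps, with $\ell_j$ nondecreasing. The orders fall into eight explicit classes. If the admissible orders meet at least two classes, convergence holds on all convex problems with a KKT point if and only if $\inf_j\ell_j/j>0$. If they lie in one class, the weaker condition $\sum_j\ell_j^{-3/2}<\infty$ suffices.

## 1 Introduction

We study the problem
$$({\rm P})\qquad \min_x\{f(x):Ax=b\},$$
where $f:\mathbb R^n\to(-\infty,\infty]$ is closed, proper and convex, and $A\in\mathbb R^{m\times n}$. We assume throughout that (P) has a KKT point.

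The balanced augmented Lagrangian method (ALM) of He and Yuan [4] solves (P) by
$$\begin{cases}x^{k+1}=\operatorname{prox}_{f/r}(x^k-\frac1rA^T\lambda^k),\\ \lambda^{k+1}=\lambda^k+(\frac1rAA^T+\delta I)^{-1}[A(2x^{k+1}-x^k)-b].\end{cases}$$
Xu's dual-primal version [11] extrapolates the multiplier instead. Li, Xia and Zhang [5] derived both methods from the augmented Lagrangian of a lifted dual problem,
$$\mathcal L=f^*(u)+b^T\lambda+\bar x^T(u+A^Tv)+\bar y^T(v-\lambda)+\tfrac{\beta_1}2|u+A^Tv|^2+\tfrac{\beta_2}2|v-\lambda|^2 .$$
A *sweep* minimizes $\mathcal L$ once in each of $u,v,\lambda$ and takes one ascent step in each of $\bar x,\bar y$, with step sizes $\beta_1,\beta_2>0$. They showed that every fixed order of these five updates gives one of the two methods, and suggested studying randomized orders.

Earlier work on varying orders mostly concerns the primal blocks. Yan and Yin [13] showed that the two orders of two-block ADMM are equivalent when one block is quadratic (see also [1]), and warned that mixing orders can cause divergence. Wang, Yin and Zeng [9, Sect. 4.2] gave a divergent convex example in which the order alternates. Sun, Luo and Ye [8] proved convergence in expectation for randomly permuted primal blocks on linear systems. They also reported divergence in simulations when the multiplier is sampled as an extra block.

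In this paper we ask *how long an order must be kept before it can be replaced by another*. In switched systems this is called a dwell time [6]. Since all 120 orders run essentially the same iteration, one might expect a few sweeps to be enough. We show that in general the dwell times must grow linearly, and that linear growth with any positive slope suffices. We also determine exactly which sets of orders require linear growth. The answer depends only on where each multiplier is updated relative to the two blocks it couples.

A change of order turns out to be a relative error in a proximal point iteration. The classical arguments for summable [7] or square-summable [3] relative errors lead at best to the condition $\sum_j1/\ell_j<\infty$, which excludes $\ell_j=j$. We reach the threshold by using finite dimensionality. Our counterexample adapts the classical mechanism of parametric and combination resonance [12].

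Section 2 defines the eight classes and computes the effect of a change of order. Section 3 proves the two convergence theorems. Section 4 constructs the divergent example and states the classification. Section 5 concludes.

## 2 Why the order matters

### 2.1 The scheme and its eight classes

**Scheme 1.** Given a set $S$ of orders and positive integers $\ell_1,\ell_2,\dots$, do the following for $j=1,2,\dots$: choose any $\pi_j\in S$ and perform $\ell_j$ sweeps in the order $\pi_j$.

These sweeps form *epoch* $j$, which ends with sweep $k_j=\ell_1+\dots+\ell_j$. Consecutive epochs may use the same order. We call $(\ell_j)$ *safe for $S$* if the iterates converge to a saddle point of $\mathcal L$ for every problem (P), all $\beta_1,\beta_2>0$, every initial point and every choice of the $\pi_j$.

**Definition 1.** The *signature* of an order is $(c_1,c_2)$. Here $c_1=1$ if $u,\bar x,v$ occur in this order, $c_1=-1$ if they occur in the reverse order, and $c_1=0$ otherwise. The number $c_2$ is defined likewise from $\lambda,\bar y,v$. Two orders are in the same *class* if their signatures are equal, or are $(1,1)$ and $(-1,-1)$.

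**Table 1.** The eight classes.

| Signature | Size | Example |
|---|---|---|
| $(0,0)$ | 54 | $u-v-\lambda-\bar x-\bar y$ |
| $(1,0)$ | 13 | $u-\bar x-v-\lambda-\bar y$ |
| $(-1,0)$ | 13 | $v-\bar x-u-\lambda-\bar y$ |
| $(0,1)$ | 13 | $u-\lambda-\bar y-v-\bar x$ |
| $(0,-1)$ | 13 | $u-v-\bar x-\bar y-\lambda$ |
| $\pm(1,1)$ | 12 | $u-\lambda-\bar x-\bar y-v$ |
| $(1,-1)$ | 1 | $u-\bar x-v-\bar y-\lambda$ |
| $(-1,1)$ | 1 | $\lambda-\bar y-v-\bar x-u$ |

These classes cut across the equivalences of [5]. For example, $u-\lambda-\bar x-\bar y-v$ and its cyclic shift $v-u-\lambda-\bar x-\bar y$ lie in different classes.

### 2.2 One operator for all orders

By rescaling the variables and the data, we may assume $\beta_1=\beta_2=1$. Translating $\bar x$ by a feasible point and $\bar y$ by $b$, we may assume $b=0$. With $x=-\bar x$, $y=\bar y$ and $H=AA^T+I$, the updates are
$$\begin{aligned}&u\leftarrow(I-\operatorname{prox}_f)(x-A^Tv),&&x\leftarrow x-u-A^Tv,\\ &\lambda\leftarrow v+y,&&y\leftarrow y+v-\lambda,\\ &v\leftarrow H^{-1}(A(x-u)+\lambda-y).\end{aligned}\tag{1}$$

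We write $|\cdot|$ for the Euclidean norm. Pairs $w=(\xi,\eta)\in\mathbb R^n\times\mathbb R^m$ carry the inner product with norm $\|w\|^2=|\xi|^2+|A\xi|^2+\eta^TH\eta$. Define
$$p=\operatorname{prox}_f(\xi-A^T\eta),\qquad \nu=H^{-1}Ap,\qquad Tw=(\xi^+,\eta^+)=(p-A^T\nu,\ \eta+\nu),$$
and write the residual as $Fw=w-Tw=(g,-\nu)$. Direct substitution gives, for any $(\xi',\eta')$,
$$A\xi^+=\nu,\qquad u:=g-A^T\eta^+\in\partial f(p),\qquad\langle(\xi',\eta'),Tw\rangle=p^T\xi'+(H\eta^+)^T\eta' .\tag{2}$$
Thus $\langle Fw,Tw\rangle=u^Tp$. The same calculation for differences gives $\langle Fw-Fw',Tw-Tw'\rangle=(u-u')^T(p-p')\ge0$. Hence $T$ is firmly nonexpansive, as expected of a Douglas–Rachford operator [2]:
$$\|Tw-Tw'\|^2+\|Fw-Fw'\|^2\le\|w-w'\|^2 .\tag{3}$$
In particular, $F$ is monotone and nonexpansive.

The fixed points of $T$ are the KKT points of (P). Any one of them can be moved to the origin by translating $f$ and adding an affine function. Then $f\ge0=f(0)$, and by (3) the residuals $F_l=FT^lw$ of an exact orbit satisfy
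$$\sum_l\|F_l\|^2\le\|w\|^2,\qquad\|F_{l+1}-F_l\|^2\le\|F_l\|^2-\|F_{l+1}\|^2 .\tag{4}$$

### 2.3 The effect of a change of order

We attach five indicators in $\{0,1\}$ to an order:

- $\sigma_1=1$ if $v$ precedes $u$, and $\sigma_2=1$ if $v$ precedes $\lambda$;
- $\tau_1=1$ if $v,u,x$ occur in this cyclic order, and $\tau_2=1$ if $v,\lambda,y$ do;
- $\iota=1$ if $x$ precedes $u$.

Then $c_i=\tau_i-\sigma_i$. For a change from $\pi$ to $\pi'$, whose indicators carry primes, put
$$d_i=\tau_i'(1-\tau_i)-\sigma_i'(1-\sigma_i),\qquad D=(c_1-c_1')I+H^{-1}(d_1AA^T+d_2I).$$
Let $d_i'$ and $D'$ refer to the reverse change. Checking the four values of $(\sigma_i,\tau_i)$ gives
$$d_i=-d_i'=\tfrac12(c_i'-c_i)\ \text{ if }|c_i|=|c_i'|,\qquad d_i+d_i'=\pm1\ \text{ otherwise}.\tag{5}$$

Using the values of $x,v$ just before the $u$-update of sweep $l$, and the indicator $\tau_1$ of that sweep, define
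$$w_l=(\xi_l,\eta_l)=(x,v)-\tau_1(A^TH^{-1}Ax,\ H^{-1}Ax).$$
Since $\xi_l-A^T\eta_l=x-A^Tv$, that update computes the quantities $p_l,u_l$ associated with $w_l$. Write $F_l=Fw_l=(g_l,-\nu_l)$ and $r_l=w_{l+1}-Tw_l$. Implied constants below depend only on $A$.

**Lemma 1.** *Suppose all epochs have at least ten sweeps. Let sweep $k$ end an epoch with order $\pi$, and let the next epoch have order $\pi'$. Put $s=\|F_{k-5}\|$ and $\delta=\max_{0\le i\le5}\|F_{k-i}-F_k\|$.*

*(a) We have $r_l=0$ whenever sweeps $l-2,\dots,l+1$ use the same order.*

*(b) We have $\|w_l-w_k\|+\|F_l\|=O(s)$ for $k\le l\le k+3$.*

*(c) For some vector $\beta=O(s)$,*
$$r_k+r_{k+1}+r_{k+2}=\big((\iota-\iota')g_k+A^T\beta,\ D\nu_k+O(\delta)\big).$$

*(d) If $w_l$ converges to a fixed point of $T$, the iterates of Scheme 1 converge to a saddle point.*

*Proof.* Put $e_1=A(x-u-A^Tv)$, $y_1=-Ax$, $e_2=\lambda-y-v$, $y_2=y$, and
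$$\Theta_\pi=Hv+\sum_{i=1}^2(\sigma_ie_i+\tau_iy_i).$$
After each update, rotate the order so that the next update comes first, and evaluate $\Theta$ with the indicators of the rotated order. By (1):

- A $v$-update adds $e_1+e_2$ to $Hv$ and turns both $\sigma_i$ from 1 to 0.
- A multiplier update preserves the corresponding $e_i+y_i$, and at that moment $\sigma_i=\tau_i$.
- A $\lambda$-update turns $\sigma_2$ from 0 to 1 and sets $e_2=0$.
- The $u$-update of sweep $l$ turns $\sigma_1$ from 0 to 1 and sets $e_1=Ap_l=H\nu_l$.

So within an epoch $\Theta$ changes only at $u$-updates, where it gains $H\nu_l$.

(a) The term $\sigma_2e_2+\tau_2y_2$ changes only at $v$-updates, after which it equals $\tau_2y$. If $\tau_2=1$, the updates of $\lambda$ and $y$ between two $v$-updates give $y=0$. The term therefore vanishes after the second $v$-update in a given order. From then on, $\Theta=H\eta_l$ just before the $u$-update of sweep $l$, and so $\eta_{l+1}=\eta_l+\nu_l$. The intervening updates of $x$ and $v$ are
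$$x\leftarrow p_l-(1-\tau_1)A^T\nu_l,\qquad v\leftarrow v+\Delta,\quad\Delta=\nu_l+\tau_1(\nu_l-\nu_{l-1}).\tag{6}$$
For both values of $\tau_1$ this gives $w_{l+1}=Tw_l$.

(b) We first evaluate $e_i$ and $y_i$ at the end of sweep $k$. By (6), the $x$-update sets $y_1=-H\nu_l+(1-\tau_1)AA^T\nu_l$. The $y$-update sets $y_2=(1-\tau_2)\Delta$, where $\Delta$ is the latest increment of $v$. Hence the multiplier updates in sweep $k$ change $y_i$, and so $e_i$, by $O(\delta)$. The $v$-update subtracts $(AA^T\Delta,\Delta)$ from $(e_1,e_2)$. Up to $O(\delta)$, the final values are therefore
$$\begin{aligned}e_1&=H\nu_k+(\sigma_1-1)AA^T\nu_k,&y_1&=-H\nu_k+(1-\tau_1)AA^T\nu_k,\\ e_2&=(\sigma_2-1)\nu_k,&y_2&=(1-\tau_2)\nu_k .\end{aligned}\tag{7}$$
The quantities $p$ and $u$ are Lipschitz functions of $w$. Together with the preceding formulas, this shows that $Ax=O(s)$ and that each update in sweep $k$ moves the state by $O(s)$. The move made by an update is a Lipschitz function of the state. By induction, every move in the next ten sweeps is also $O(s)$, whatever the order. This proves (b).

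(c) Modulo the range of $A^T$, we have $\xi_l\equiv x$, and an $x$-update following the $u$-update of sweep $l$ subtracts $u_l\equiv g_l$. There are $1-\iota+\iota'$ such updates for $l=k$, and one for each of $l=k+1,k+2$. This gives the first component.

By the invariance of $\Theta$, the second component is $H^{-1}(\Theta_{\pi'}-\Theta_\pi)$, evaluated at the end of sweep $k$. Substituting (7) gives $D\nu_k+O(\delta)$.

(d) For each value of $\tau_1$, the map $(x,v)\mapsto w_l$ is linear and invertible and fixes every KKT point. So $(x,v)$, sampled at the $u$-updates, has the same limit as $w_l$. The argument for (b) bounds every move by a constant times a recent residual, so all moves tend to zero. Then (1) gives $u+A^Tv\to0$, $\lambda-v\to0$ and $y\to0$. ∎

## 3 Convergence

### 3.1 Arbitrary orders

Let $\Lambda_K(w)=\sum_{k<K}\|FT^kw\|$ be the length of $K$ exact steps. By (4), $\Lambda_K(w)\le\sqrt K\|w\|$. Orbits that nearly attain this bound at very different values of $K$ must move in nearly orthogonal directions. In finite dimension this gives the following estimate.

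**Lemma 2.** *Let $T0=0$, $d=n+m$ and $q>1$. There is $C_*=C_*(d,q)$ with the following property. Let $M\ge1$, and let the integers $K_i$ satisfy $K_1\ge M^2$ and $K_{i+1}\ge qK_i$. If $\|w^i\|\le R_i$ and $0<R_1\le R_i\le MR_1$, then*
$$\sum_i a_i\le C_*,\qquad\text{where }a_i=\frac{\Lambda_{K_i}(w^i)}{R_i\sqrt{K_i}}\in[0,1].$$

*Proof.* Fix $i<j$ and write $K,R,K',R'$ for $K_i,R_i,K_j,R_j$. In this proof, $z_k=T^kw^i$ and $z_l'=T^lw^j$ have residuals $F_k$ and $F_l'$. Consider the seminorm
$$[z]=\frac1{R\sqrt K}\sum_{k<K}|\langle F_k,z\rangle|\le\|z\| .$$
Monotonicity of $F$ gives
$$\langle F_k,z_l'\rangle\le\langle F_k,z_k\rangle+\langle F_l',z_l'\rangle+R\|F_l'\|,$$
and the right side is nonnegative. Since $2\langle F_k,z_k\rangle=\|z_k\|^2-\|z_{k+1}\|^2+\|F_k\|^2$, we have $\sum_k\langle F_k,z_k\rangle\le R^2$, and likewise for the second orbit. Also $\|\sum_{k<K}F_k\|\le2R$. Using $|t|=2t_+-t$, we obtain
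$$R\sqrt K\,[z_l']\le2R^2+2RR'+2K\langle F_l',z_l'\rangle+2KR\|F_l'\| .$$
Summing over $l<2K'$ and using (4) yields
$$\sum_{l<2K'}[z_l']\le10\epsilon^3K'R',\qquad\epsilon^3:=M/\sqrt K+\sqrt{K/K'} .\tag{8}$$

We claim that
$$\sum_{l<K'}[F_l']\le25\epsilon R'\sqrt{K'} .\tag{9}$$
For $\epsilon\ge1$ this follows from (4). Otherwise let $h=\lceil\epsilon^2\sqrt{K'}\rceil$ and $l_0=\lceil\epsilon^2K'\rceil$, and note that $\epsilon^2\sqrt{K'}\ge1$. The vector $F_l'$ differs from $(z_l'-z_{l+h}')/h$ by at most $\sum_{t=l}^{l+h-1}\|F_{t+1}'-F_t'\|$. We use this for $l\ge l_0$. By (4) and (8), the sum in (9) is at most
$$\sqrt{l_0}\,R'+20\epsilon^3K'R'/h+h\sqrt{2K'}\,\|F_{l_0}'\| .$$
Since $\|F_{l_0}'\|\le R'/\sqrt{l_0}$, (9) follows.

Let $Q_i=(R\sqrt K)^{-1}\sum_{k<K}F_k\otimes F_k/\|F_k\|$, omitting zero residuals. This operator is positive semidefinite with trace $a_i$. By (9),
$$\operatorname{tr}(Q_iQ_j)\le25\big(q^{-(i-1)/2}+q^{-(j-i)/2}\big)^{1/3}.$$

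We finish with the trace argument behind the Welch bound [10]. For $\alpha\in(0,1]$, let $t(\alpha)$ be the least positive integer $t$ with $25(2q^{-t/2})^{1/3}\le\alpha^2/(2d)$. Suppose $n_0$ indices $i>t$ in one residue class modulo $t$ have $a_i\ge\alpha$. The sum $Q$ of the corresponding $Q_i/a_i$ satisfies
$$n_0^2/d\le\operatorname{tr}Q^2\le n_0+n_0^2/(2d),$$
so $n_0\le2d$. Hence at most $(2d+1)t(\alpha)$ indices have $a_i\ge\alpha$. As $t(\alpha)$ grows only logarithmically in $1/\alpha$, we may take $C_*=(2d+1)\int_0^1t(\alpha)\,d\alpha$. ∎

**Theorem 1.** *If $\inf_j\ell_j/j>0$, then $(\ell_j)$ is safe for the set of all 120 orders.*

*Proof.* Move a KKT point to the origin and ignore finitely many epochs. Put $z_j=w_{k_{j-1}+3}$ and $s_j=\|F_{k_j-5}\|$. By Lemma 1, there is a constant $C_0$ with
$$\|z_{j+1}-T^{\ell_j}z_j\|\le C_0s_j .\tag{10}$$
The first $\ell_j-7$ residuals of the orbit of $z_j$ have norm at least $s_j$.

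Fix an integer $B\ge4C_0^2$. Consider a group of $J$ consecutive epochs with $\ell_j-7\ge BJ$. Let $w$ be its first point $z_j$, let $\Sigma$ be the sum of its $s_j$, and put $K=BJ^2$. We compare the perturbed orbit described by (10) with the exact orbit of $w$. Consider the square root of
$$(\text{current distance})^2+(\text{sum of all past squared differences of residuals}).$$
By (3), an exact step does not increase this quantity. An error increases it by at most the norm of the error. So the differences of residuals have $\ell^2$-norm at most $C_0\Sigma$.

Select the first $BJ$ steps from each $z_j$ in the group. Since exact residuals are nonincreasing in norm,
$$BJ\,\Sigma\le\Lambda_K(w)+\sqrt K\,C_0\Sigma,\qquad\text{and hence}\qquad C_0\Sigma\le\Lambda_K(w)/\sqrt K .\tag{11}$$

Choose $c>0$ with $\ell_j-7\ge cj$ for large $j$. Let group $i$ start at epoch $j_i$ and contain $J_i=\lfloor cj_i/B\rfloor$ epochs, so that $j_{i+1}=j_i+J_i$. For all sufficiently large $j_1$, the numbers $K_i=BJ_i^2$ satisfy $K_{i+1}\ge qK_i$ with $q=1+c/B$. Put $M=e^{C_*}$ and take $j_1$ so large that $K_1\ge M^2$.

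Let $w^i=z_{j_i}$ and $R_i=\max\{1,\|w^1\|,\dots,\|w^i\|\}$. By (11), the errors in group $i$ total at most $a_iR_i$, so $R_{i+1}\le(1+a_i)R_i$. If $R_i\le MR_1$, Lemma 2 applied to the first $i$ groups gives $R_{i+1}\le e^{C_*}R_1=MR_1$. This bound therefore holds for all $i$, and
$$C_0\sum_{j\ge j_1}s_j\le C_*MR_1 .$$

Thus the errors in (10) are summable, and the distance from $z_j$ to each fixed point converges. Since $Fz_j=O(s_{j-1})\to0$, every cluster point is fixed, so $z_j$ converges. By Lemma 1(a,b), the whole sequence $w_l$ converges, and Lemma 1(d) completes the proof. ∎

### 3.2 Orders from one class

Inside a class, the leading error in Lemma 1(c) can be absorbed by adding a Lagrangian value to the usual energy.

**Theorem 2.** *Let $S$ lie in one class. If $(\ell_j)$ is nondecreasing and $\sum_j\ell_j^{-3/2}<\infty$, then $(\ell_j)$ is safe for $S$.*

*Proof.* Start at a large index with $h_j=\lfloor\ell_j/4\rfloor$, and continue by $h_{j+1}=\min\{h_j+1,\lfloor\ell_{j+1}/4\rfloor\}$. This sequence is nondecreasing. The terms with $h_j\ne\lfloor\ell_j/4\rfloor$ are distinct integers, so $\sum_jh_j^{-3/2}<\infty$.

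Move a KKT point to the origin. For epoch $j$, write
$$a=k_{j-1}+3,\quad k=k_j,\quad h=h_j,\quad R=\|w_a\|,\quad s=s_j=\|F_{k-h}\| .$$
By (4),
$$hs^2\le\sum_{l=a}^k\|F_l\|^2\le R^2 .\tag{12}$$

*Step 1: variation of the residual.* For $0\le l\le2h$, let $X_l=FT^{l+3}w_k$ and $X_l'=F_{k+3+l}$. Put
$$L=s^2-\|X_h\|^2,\qquad L'=\|X_h'\|^2-\|X_{2h}'\|^2 .$$
Consider the exact orbit through $w_k$, from the residual $F_{k-h}$ to the residual $X_h$. By (4), two of these residuals that are $i$ steps apart differ by at most $\sqrt{iL}$. In particular $\delta^2\le5L$. Also $s^2\le\|F_k\|^2+L$.

The orbits defining $X$ and $X'$ start at distance $O(s)$. By (3), the partial sums of $X_l'-X_l$ are $O(s)$, and $\sum_l\|X_l'-X_l\|^2=O(s^2)$. On any interval $I$, summation by parts therefore gives
$$\sum_{l\in I}(\|X_l'\|^2-\|X_l\|^2)\le O\Big(s^2+s\sum_{l\in I}\|X_{l+1}-X_l\|\Big),$$
and the same holds with $X'$ in the last sum. Use the first version on $[0,h)$ and the second on $[h,2h)$. By (4),
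$$\|X_h'\|^2\le s^2+O\big(s^2/h+s\sqrt{L/h}\big),\qquad\|X_{2h}'\|^2\le\|X_h\|^2+O\big(s^2/h+s\sqrt{L'/h}\big).$$
Adding these and applying Young's inequality gives $L+L'\le4(s^2-\|X_{2h}'\|^2)+O(s^2/h)$. Since $s_{j+1}\le\|X_{2h}'\|=O(s)$ and $h_{j+1}\le h+1$, we conclude that
$$h^{3/2}L\le4\big(h_j^{3/2}s_j^2-h_{j+1}^{3/2}s_{j+1}^2\big)+O(\sqrt h\,s^2).\tag{13}$$

*Step 2: an energy inequality.* Define $\Phi(w)=f(p)+(Ap)^T\eta^+$ and $\Phi_l=\Phi(w_l)$. From (2) and $0\le f(p)\le u^Tp$, we obtain
$$\langle(0,\nu),Tw\rangle\le\Phi(w)\le\langle(g,0),Tw\rangle\le\Phi(w)+u^Tp .\tag{14}$$
Thus $|\Phi(w)|\le\|Fw\|\|Tw\|\le\|w\|^2/2$. For any two points, the subgradient inequality gives
$$\Phi(w)-\Phi(w')\le g^T(p-p')+(\eta^+-\eta'^+)^TH\nu' .$$
Applied in both directions, this shows that $\Phi_{k+3}-\Phi_k=O(s^2)$. For $a<l\le k$ we have $p_l-p_{l-1}=-(I+A^TA)g_l$, so it also gives
$$\|\nu_l\|^2-\langle g_{l-1},g_l\rangle\le\Phi_l-\Phi_{l-1}\le\langle\nu_{l-1},\nu_l\rangle-\|g_l\|^2,\tag{15}$$
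where $g$ and $\nu$ stand for $(g,0)$ and $(0,\nu)$.

If the class has $c_1=0$, let $\chi_j=2\iota(\pi_j)-1$. Otherwise let $\chi_j=0$. Let $\Pi_j$ be the projection onto the first component if $\chi_j=1$, the projection onto the second if $\chi_j=-1$, and the identity if $\chi_j=0$. Put $Y_j=\sum_{l=a}^k\|\Pi_jF_l\|^2\le R^2$. Summing (15) yields
$$\chi_j(\Phi_k-\Phi_a)\le\sum_{l=a}^k\|F_l\|^2-Y_j .\tag{16}$$

Inside a class, (5) gives $D=\frac12(c_1-c_1')I$. Hence the vector $((\iota-\iota')g_k,D\nu_k)$ equals $(\iota-\iota')(g_k,0)$ if $c_1=0$. If $c_1\ne0$, then $\iota=(1-c_1)/2$ and it equals $(\iota-\iota')F_k$. By (2), $\langle(A^T\beta,0),Tw_k\rangle=O(s^2)$. Using $\|Tw_l\|\le\|w_l\|$, Lemma 1 and (14), we get
$$\begin{aligned}\|w_{k+3}\|^2&\le\|Tw_k\|^2+2\langle r_k+r_{k+1}+r_{k+2},Tw_k\rangle+O(s^2)\\ &\le\|Tw_k\|^2+2u_k^Tp_k+(\chi_j-\chi_{j+1})\Phi_k+O(s^2+R\sqrt L).\end{aligned}$$
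Moreover, $\|w\|^2=\|Tw\|^2+\|Fw\|^2+2u^Tp$ implies
$$\|Tw_k\|^2+2u_k^Tp_k\le R^2-\sum_{l=a}^k\|F_l\|^2 .$$
Set $\epsilon_j=h_j^{-1/2}\le\frac12$ and $V_j=R^2+(1-\epsilon_j)\chi_j\Phi_a$. Combining the last two displays with (12) and (16) gives
$$V_{j+1}-V_j\le-\sqrt h\,s^2-\tfrac12Y_j+|\epsilon_j\chi_j-\epsilon_{j+1}\chi_{j+1}|\,Rs+O(s^2+R\sqrt L).\tag{17}$$

*Step 3: absorbing the errors.* If $\chi_j=\chi_{j+1}$, the third term on the right of (17) is at most $h^{-3/2}R^2$. Otherwise $\Pi_j+\Pi_{j+1}=I$. Compare $F_k$ with the last $\lceil\sqrt h\rceil$ residuals in $Y_j$ and the first $\lceil\sqrt h\rceil$ residuals in $Y_{j+1}$. Step 1 gives
$$\sqrt h\,s^2\le2(Y_j+Y_{j+1})+O(hL+s^2).$$
Since $2h^{-1/2}Rs\le\frac18\sqrt h\,s^2+8h^{-3/2}R^2$, in both cases the third term is at most
$$\tfrac14(Y_j+Y_{j+1})+O(hL+s^2+h^{-3/2}R^2).$$

For any fixed $\varepsilon>0$ and all large $j$, the terms $O(hL+R\sqrt L)$ are at most $\varepsilon h^{3/2}L+C_\varepsilon h^{-3/2}R^2$. Apply (13), and fix $\varepsilon$ so small that the remaining terms $O(\varepsilon\sqrt h\,s^2+s^2)$ are at most $\sqrt h\,s^2$ for large $j$. Then
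$$U_j:=V_j-\tfrac14Y_j+4\varepsilon h_j^{3/2}s_j^2\ge\tfrac14R^2$$
satisfies $U_{j+1}\le(1+O(h_j^{-3/2}))U_j$. Hence $U_j$ converges and $z_j=w_{k_{j-1}+3}$ is bounded. By (12), $s_j\to0$, so $Fz_j\to0$ and every cluster point is fixed.

The argument applies with any fixed point $z$ as the origin, and $U_j$ depends on $z$ only through $V_j=\|z_j-z\|^2+o(1)$. For two cluster points $z,z'$, the difference $\|z_j-z\|^2-\|z_j-z'\|^2$ therefore converges, which forces $z=z'$. Lemma 1 now completes the proof as in Theorem 1. ∎

## 4 Divergence

**Theorem 3.** *Let $\pi,\pi'$ lie in different classes, and let $(\ell_j)$ be nondecreasing with $\inf_j\ell_j/j=0$. For any $\beta_1,\beta_2>0$, there is a problem (P) with $n=5$, $m=2$, a Lipschitz convex objective and a KKT point, on which Scheme 1 with $S=\{\pi,\pi'\}$ has an unbounded run.*

The example rotates more and more slowly on a sequence of shrinking scales. On each scale, changes of order sustain the rotation, and the rotation drives one coordinate along a ray of solutions.

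*Proof.* We use the normalization (1). After merging the epochs in groups of ten, we may assume $\ell_j\ge10$. All implied constants in this proof are absolute.

*Step 1: parameters.* The ratio $k_J/\ell_J^2$ is unbounded. Indeed, $k_J\le C\ell_J^2$ for all $J$ would give $\sqrt{k_J}-\sqrt{k_{J-1}}\ge1/(2\sqrt C)$, and then $\ell_J\ge J/(2C)$. Given $B$, take $J$ with $k_J\ge B^3\ell_J^2$ and put $\theta=\sqrt{B/k_J}$. This produces arbitrarily small $\theta\le1/B$ such that
$$\text{all epochs up to sweep }B/\theta^2\text{ have length at most }1/(B\theta).\tag{18}$$

Let $N=250$, $\omega_1=1$ and $\omega_2=N^2$, and let $B_0$ be a sufficiently large constant. Starting from $\varrho_0=1$, define recursively
$$\rho_i=\varrho_{i-1}/(8N),\qquad B_i=B_0i^3/\rho_i^2,\qquad\varrho_i=\theta_i^2\rho_i,$$
where $(B_i,\theta_i)$ satisfies (18), and $\theta_i\le\theta_{i-1}^3$ for $i>1$.

*Step 2: the problem.* Let $\phi$ be smooth and odd, with $|\phi|\le2$, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$. Define $\kappa$ by $\kappa(0)=\kappa'(0)=0$ and $\kappa''=2|\phi''|$. The function
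$$\psi(\xi,\mu)=\xi\mu-\phi(\xi)\phi(\mu)+\kappa(\xi)-\kappa(\mu)$$
is convex in $\xi$, concave in $\mu$, and zero on $[-1,1]^2$. Its gradient differs from $(\mu,\xi)$ by a bounded amount. For $t\ge1$ and $\mu\in\mathbb R^2$, put
$$\Psi(\xi_1,\xi_2,t,\mu)=\sum_{i\ge1}\sum_{a=1}^2\Big[\theta_i\omega_a\varrho_i^2\,\psi\Big(\frac{\xi_a}{\varrho_i},\frac{\mu_a}{\varrho_i}\Big)+\frac{\theta_i^2}t(|\xi_a|-\varrho_i)_+^2-\theta_i^2\Big(2-\frac1t\Big)(|\mu_a|-\varrho_i)_+^2\Big].$$
This function is $C^1$, convex in $(\xi_1,\xi_2,t)$ and concave in $\mu$. It tends to $-\infty$ quadratically in $\mu$, and $\Psi_t\le0$.

Choose $A=(0_{2\times3},\,(H-I)^{1/2})$, where
$$H=\begin{pmatrix}4&-2\\-2&4\end{pmatrix},\qquad H^{-1}=\begin{pmatrix}1/3&1/6\\1/6&1/3\end{pmatrix}.$$
Define
$$f(x)=\sup_\mu\{\Psi(x_1,x_2,x_3,\mu)-\mu^TH^{-1/2}Ax\}$$
for $x_3\ge1$, and $f(x)=\infty$ otherwise. We make $f$ Lipschitz at the end. We have $f\ge0$, and each $(0,0,t,0,0)$ with $t\ge1$ is a solution with value and multiplier zero.

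For $w=(\xi,\eta)$, put $t=\xi_3$, $\zeta=H^{1/2}\eta$ and $Z_a=\xi_a+\mathrm i\zeta_a$ for $a=1,2$. Suppose $t\ge1$. The minimax problem defining $p=\operatorname{prox}_f(\xi-A^T\eta)$ has a saddle point $(p,\mu)$. The constraint $x_3\ge1$ has zero multiplier because $\Psi_t\le0$. The optimality conditions are
$$\Psi_\mu=H^{1/2}\nu,\qquad u=(\Psi_{\xi_1},\Psi_{\xi_2},\Psi_t,0,0)-A^TH^{-1/2}\mu .$$
Comparing with (2) and using $Ag=A\xi-\nu$, we find that $T$ acts by
$$Z_a^+=Z_a-\Psi_{\xi_a}+\mathrm i\Psi_{\mu_a},\qquad t^+=t-\Psi_t,\qquad\hat Z=Z^++O(|A\xi-\nu|).\tag{19}$$
Here $\hat Z_a=\xi_a^++\mathrm i\mu_a$, and the derivatives are evaluated at $(\hat Z,t^+)$.

Start from $x=(1,0,1,0,0)$, with all other variables zero, in the order $\pi$. The term $\sigma_2e_2+\tau_2y_2$ vanishes from the start, so $r_l=0$ until the first change of order. The third coordinate of $u$ is never positive, so $t$ never decreases.

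*Step 3: local dynamics.* Put $|Z|_*=|Z_1|+|Z_2|/N$. Our schedule will keep $|Z|\le1$. When also $|A\xi|\le|Z|$, the distance to the fixed points is bounded. Then $Fw$ and $\hat Z$ are bounded, and $\nabla\Psi=O(\theta_1|\hat Z|)$. By (19),
$$\|Fw\|+|\hat Z-Z|=O(|\nabla\Psi|+|A\xi|).$$
Hence $|A\xi|\le|Z|$ implies that $\nabla\Psi$ and $A\xi^+=\nu$ are $O(\theta_1|Z|)$. By Lemma 1(b), the inequality $|A\xi|\le|Z|$ also survives a change of order. Induction gives, along the whole run,
$$\|F_l\|+\|w_{l+1}-w_l\|=O(\theta_1|Z|).\tag{20}$$

Fix $i$ and abbreviate $\theta=\theta_i$, $\rho=\rho_i$, $B=B_i$. Where $|\hat Z|_*\le8\rho$, the first $i-1$ summands of $\Psi$ have zero gradient. There we have $\nabla\Psi=O(\theta|\hat Z|)$, $\Psi_t=O(\theta^2\rho)$ and
$$|-\Psi_{\xi_a}+\mathrm i\Psi_{\mu_a}-\mathrm i\theta\omega_a\hat Z_a|\le4\theta^2|\hat Z_a|+O(\theta^3\rho).\tag{21}$$

Suppose $|Z|_*\le4\rho$. By (20), the evaluation points of the neighbouring sweeps lie in this region, so (20) holds with $\theta$ in place of $\theta_1$. Then (21) gives $\nu_l-\nu_{l-1}=O(\theta^2\rho)$, and $\delta=O(\theta^2\rho)$ in Lemma 1. If $r_{l-1}=0$, then $A\xi_l=\nu_{l-1}$, and (19) and (21) yield
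$$|Z_a^+-e^{\mathrm i\theta\omega_a}Z_a|\le5\theta^2\omega_a^2|Z_a|+O(\theta^3\rho).\tag{22}$$
In the three steps after a change of order, the left side is still $O(\theta^2\rho)$.

*Step 4: an amplifying round.* Suppose an epoch in the order $\pi$ ends by sweep $B/(2\theta^2)$ with $\frac34\rho\le|Z|_*\le\rho$. We construct a *round* of at most $8/\theta$ further sweeps. It has a bounded number of changes, ends with an epoch in the order $\pi$, and multiplies $|Z|_*$ by at least $1+\theta$.

Write the initial values as $Z_a=R_ae^{\mathrm i\varphi_a^0}$ with $R_a\ge0$. Let $\alpha$ be $\theta$ times the number of sweeps elapsed, and put $\varphi_a=\varphi_a^0+\omega_a\alpha$. By Step 3, $Z_a=R_ae^{\mathrm i\varphi_a}+O(\theta\rho)$ throughout any round of this length with boundedly many changes. The quantity
$$\mathcal J=\operatorname{Re}(e^{-\mathrm i\varphi_1}Z_1)+N^{-1}\operatorname{Re}(e^{-\mathrm i\varphi_2}Z_2)$$
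is at most $|Z|_*$, with equality initially. Put $W=R_1+N^3R_2$. By (22), the applications of $T$ lower $\mathcal J$ by at most $40\theta W+O(\theta^2\rho)$ in total.

By Lemma 1(c) and (21), a change from $\pi$ to $\pi'$ at time $\alpha$ adds $\theta\gamma(\alpha)+O(\theta^2\rho)$ to $\mathcal J$, where
$$\gamma(\alpha)=\sum_{a,b=1}^2N^{1-a}E_{ab}\,\omega_bR_b\sin\varphi_a\cos\varphi_b,\qquad E=D+(\iota-\iota')I .$$
Define $\tilde\gamma$ and $E'$ likewise for the reverse change. Both functions are trigonometric polynomials with mean zero and the distinct frequencies $2$, $2N^2$ and $N^2\pm1$.

*Case 1: $(|c_1|,|c_2|)\ne(|c_1'|,|c_2'|)$.* The diagonal entries of $E+E'$ equal $\frac23(d_1+d_1')+\frac13(d_2+d_2')$. By (5), they have modulus at least $1/3$. So $\gamma+\tilde\gamma$ has amplitudes at least $R_1/6$ and $NR_2/6$ at the frequencies $2$ and $2N^2$. The maximum of a mean-zero trigonometric polynomial is at least half of each amplitude. Hence
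$$\max(\gamma+\tilde\gamma)\ge W/(24N^2).$$
Keep the order $\pi$ until a maximizer is reached, and then alternate $\pi',\pi$ for $1000N^2$ pairs of epochs. The leading terms add at least $41\theta W$.

*Case 2: $(|c_1|,|c_2|)=(|c_1'|,|c_2'|)$.* By (5), $E'=-E$. Since the classes differ, $d_1\ne d_2$, and so $E_{12}=E_{21}$ has modulus at least $1/6$. The component of $\gamma$ at frequency $N^2+1$ is
$$\tfrac12E_{12}(R_1/N+N^2R_2)\sin(\varphi_1+\varphi_2).$$
Change to $\pi'$ at each of its next $N^2+1$ maxima, and back to $\pi$ at each following minimum. The other frequencies cancel in this alternating sum over equally spaced points. The leading terms add at least $N\theta W/6\ge41\theta W$.

In both cases, changes can be made only between epochs. By (18), this shifts each time $\alpha$ by $O(1/B)$ and costs $O(\theta\rho/B)$. The factors $1000/24$ and $N/6$ exceed 41 strictly, and $W\ge\frac34\rho$. For large $B_0$, the net gain is therefore at least $\theta W$, as required.

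*Step 5: the schedule.* We run stages $i=1,2,\dots$. In stage $i$, run one epoch in the order $\pi$ if $|Z|_*>\rho_i$, and run a round otherwise. Repeat until sweep $B_i/(2\theta_i^2)$ has been passed.

By Step 3 and (18), an epoch starting above $\rho_i$ cannot bring $|Z|_*$ below $\frac34\rho_i$. So Step 4 applies to every round, and $|\hat Z|_*\ge\rho_i/4$ throughout stage $i$. The distance to the ray of fixed points is 1 initially, is less than 1 during rounds, and does not increase between rounds. This justifies the bound $|Z|\le1$ used in Step 3.

During stage $i$, some real coordinate of $\hat Z$ has modulus at least $\rho_i/8$ at each sweep. Hence
$$-\Psi_t\ge\frac{\theta_i^2\rho_i^2}{100\,(t^+)^2}.$$
The stage has at least $B_i/(4\theta_i^2)$ sweeps, and $r_l=0$ for at least half of them. If $t$ stayed at most $i$, it would increase by at least $B_i\rho_i^2/(800i^2)>i$, a contradiction. Therefore $t\to\infty$.

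Finally, the subgradients $u_l=g_l-A^T\eta_l^+$ are bounded in norm by some $C$. Replace $f$ by its infimal convolution with $C|\cdot|$. The new function is Lipschitz and convex, and it retains every subgradient of $f$ of norm at most $C$. The run is unchanged, and the points of the ray remain KKT points. ∎

**Remark 1.** If $(\ell_j)$ is bounded, divergence can be exponential, even with a unique solution. Omit the coordinate $t$ and take
$$\Psi=\sum_{a=1}^2\big[\theta\omega_a\xi_a\mu_a+\theta^2(\xi_a^2-\mu_a^2)\big]$$
with $\theta$ small. Then $f$ is a strongly convex quadratic on $\mathbb R^4$. Steps 3 and 4 now hold at every scale $\rho$ and at all times. So rounds can be repeated forever, each multiplying $|Z|_*$ by at least $1+\theta$.

Theorems 1–3 give the classification.

**Corollary 1.** *For a nonempty set $S$ of orders, the following are equivalent.*

*(i) The set $S$ meets at least two classes of Table 1.*

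*(ii) A nondecreasing sequence $(\ell_j)$ is safe for $S$ if and only if $\inf_j\ell_j/j>0$.*

*Proof.* Theorems 1 and 3 show that (i) implies (ii). If (i) fails, then $\ell_j=\lceil j^{3/4}\rceil$ is safe by Theorem 2, so (ii) fails. ∎

## 5 Conclusions

We have determined how often the order of lift-and-permute ADMM may be changed when the orders are unrestricted. Among nondecreasing dwell times, linear growth is necessary and sufficient. This allows on the order of $\sqrt K$ changes in $K$ sweeps, with the orders chosen adaptively or at random. Linear growth is needed exactly when the admissible orders meet two of the eight classes, which can happen even for cyclic shifts of a single order.

Two questions remain open here. We do not claim that the exponent $3/2$ in Theorem 2 is optimal, and the threshold inside a class may depend on the set of orders. Also, the changes in Theorem 3 are carefully timed, so it does not decide what happens when an independent random order is drawn at every sweep.
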